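# HOW MANY MISTAKES CAN CORRELATION ABSORB IN ROBUST MULTI-AGENT REINFORCEMENT LEARNING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one agent of a cooperative team turns adversarial, correlated policies can earn exponentially more than decentralized ones. We ask how much correlation increases the *mistake probability* that a team can tolerate. We consider fully observed games with $m$ actions per agent, in which $k$ agents are independently overridden by an adversary with probability $\varepsilon$ at each step. For $k=1$, a deterministic decentralized policy at rate $\varepsilon/m$ always matches the best correlated policy at rate $\varepsilon$, and the factor $m$ is exact. For general $k$, the corresponding worst-case rate is $\Theta(\varepsilon/(mk))$. If the horizon is $H$, returns lie in $[0,1]$ and a loss of $0.01$ is allowed, the rate is $\Theta(1/\sqrt{k\min\{k,\log H\}})$ for fixed $m$ and $\varepsilon$ and all $H$ above an absolute constant. For $\varepsilon<1/2$, this last law also holds when every agent makes mistakes. In the matching examples, a correlated team wins with probability at least 99%, and every independent Markov policy wins with probability at most 1%.

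## 1 INTRODUCTION

A team trained by cooperative multi-agent reinforcement learning (CMARL) can fail badly when a single member misbehaves (Lin et al., 2020). The paper *Robust Multi-Agent Reinforcement Learning Driven by Correlated Equilibrium* (Anonymous, n.d.), which we call the source paper, proposes to defend the team by correlating its actions through a global random variable. It constructs stochastic games in which the ratio of the correlated value to the decentralized value is exponential in the number of states.

In those games, one agent is adversarial at every step. The source paper's algorithm and experiments use a different model, in which an agent takes a bad action only with probability $\varepsilon$. This model has its own measure of robustness, namely how large $\varepsilon$ can become before performance is lost. A value ratio does not answer that question, since a small change in $\varepsilon$ also compounds over a long game. The source paper also leaves for future work the case in which all agents can make mistakes.

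We determine the largest factor by which any form of correlation can raise the tolerable mistake rate. Our results concern fully observed games in which $k$ agents, each with $m$ actions, are overridden independently.

- **One fallible agent.** The factor is exactly $m$, whatever the team size, the number of states or the horizon.
- **Several fallible agents.** Over unrestricted horizons, the factor is $\Theta(mk)$, with absolute constants.
- **Bounded horizon.** This is our main result. For fixed $m$ and $\varepsilon$, horizon $H\ge22000$ and an allowed loss of $0.01$, the factor is $\Theta(\sqrt{k\min\{k,\log H\}})$. If $\varepsilon<1/2$, the same law holds for teams with no reliable agent.

We also show that independence of the mistakes matters. If one of two fallible agents is selected at random in each step, no finite factor exists.

## 2 Related Works

**Robust RL** Tessler et al. (2019) introduced probabilistic action overrides for a single agent and showed that a deterministic policy is optimal there. Shani et al. (2019) studied policies that are optimal under their own exploration noise. Adding noise to obtain robustness is the idea of randomized smoothing (Cohen et al., 2019), which Kumar et al. (2022) applied to policies under observation attacks. Our bounded-horizon policy also adds noise, with a level chosen separately at each state.

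**Correlated Equilibrium** Team max-min equilibria are due to von Stengel & Koller (1997). Basilico et al. (2016) proved that the worst-case value ratio in normal form games with $n$ players, including the adversary, is $m^{n-2}$. Celli & Gatti (2017) treated extensive form games, and Schulman & Vazirani (2019) studied additive gaps. More recently, Brice et al. (2026a; 2026b) studied teams with partially shared randomness and with independent randomness. These works keep the adversary's power fixed, whereas we compare two classes of policies at different mistake rates. Our examples use the principle that a secret key makes adversarial errors behave like random ones, which is familiar in coding theory (Lipton, 1994).

## 3 Robust MARL

### 3.1 Problem Statement

We consider finite, fully observed stochastic games with $n$ agents, horizon $H$ and a fixed initial state. The state includes the time. Each agent has action set $[m]=\{1,\dots,m\}$, where $m\ge2$. Rewards $r(s,\mathbf a,s')$ are nonnegative and sum to at most 1 on every trajectory. Winning rates are the main example.

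Agents $1,\dots,k$ are *fallible* and the others are *reliable*. A step at mistake rate $\varepsilon$ proceeds as follows.

1. The team chooses its intended actions. At the same time, the adversary chooses $\mathbf b\in[m]^k$, knowing the team's policy and the past states and actions.
2. Each fallible agent $i$ independently executes $b_i$ with probability $\varepsilon$. All other intended actions are executed unchanged.

This applies the mistake rule in Eq. (5) of the source paper to each of $k$ agents, with an optimal adversary.

We write $\mathbb E_{cor}(\varepsilon)$ for the max-min return over arbitrary history-dependent joint policies. As in the source paper, $\mathbb E_{dec}(\varepsilon)$ is the max-min return over independent Markov policies $\pi_i(a_i\mid s)$. Restricting these to deterministic policies gives $\mathbb E_{det}(\varepsilon)$. Thus $\mathbb E_{det}\le\mathbb E_{dec}\le\mathbb E_{cor}$.

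Throughout, $\varepsilon\in(0,1]$ is the correlated team's rate, $\delta$ is the decentralized team's rate, and
$$p=\varepsilon/m\le 1/2 .$$
A win-or-lose game **separates $(\varepsilon,\delta_0)$** if
$$\mathbb E_{cor}(\varepsilon')\ge0.99\ \text{ for all }\varepsilon'\le\varepsilon,\qquad \mathbb E_{dec}(\delta)\le0.01\ \text{ for all }\delta\in[\delta_0,1].$$

### 3.2 Random mistakes as a benchmark

The adversary can always draw $\mathbf b$ uniformly, as in the source paper's random testing. This reduces our guarantees to statements about one step.

For $f:[m]^k\to[0,1]$ and distributions $x=(x_1,\dots,x_k)$ on $[m]$, let $f(x)$ be the expectation of $f$ under their product. This extension is *multiaffine*, that is, affine in each argument. For $0\le t\le1/m$, define
$$M(t)=\max\{f(x): x_i(c)\ge t\text{ for all }i,c\}.$$
The function $M$ is continuous and nonincreasing. The maximum is attained at a point of the form
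$$x_i=(1-mt)e_{a_i}+t\mathbf 1, \tag{1}$$
where $e_a$ is the point mass at $a$ and $\mathbf 1$ is the all-ones vector.

**Lemma 1.** *Suppose that for every $f:[m]^k\to[0,1]$ there are distributions $x'_1,\dots,x'_k$ with*
$$f\big(((1-\delta)x'_i+\delta e_{b_i})_{i\le k}\big)\ge M(p)-\eta\quad\text{for all }\mathbf b. \tag{2}$$
*Then $\mathbb E_{dec}(\delta)\ge\mathbb E_{cor}(\varepsilon)-H\eta$ in every game. If the $x'_i$ can be chosen as point masses, the same holds for $\mathbb E_{det}(\delta)$.*

*Proof.* Uniform mistakes at rate $\varepsilon$ turn the game into a Markov decision process (MDP). Let $W$ be its optimal value function. Then $\mathbb E_{cor}(\varepsilon)\le W(s_1)$ at the initial state $s_1$.

At a reachable state $s$, fix the reliable agents' actions as in an optimal joint action of this MDP. Let $f$ be $\mathbb E[r+W(s')]$ as a function of the fallible agents' executed actions. It takes values in $[0,1]$, and $W(s)=M(p)$ by (1).

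Let the fallible agents play the $x'_i$. At rate $\delta$, against any adversary, the conditional expectation of $r+W(s')$ is at least $W(s)-\eta$. Summing over the $H$ steps proves the claim. □

## 4 The Limits of Correlated Equilibrium

Each of the next three propositions has a guarantee (a) and an example (b). The examples are constructed in Section 5.

### 4.1 One fallible agent

**Proposition 1.** *Let $k=1$.*

*(a) In every game, $\mathbb E_{det}(\delta)\ge\mathbb E_{cor}(\varepsilon)$ for all $\delta\le\varepsilon/m$.*

*(b) For every $\delta_0\in(\varepsilon/m,1]$, some game with three agents separates $(\varepsilon,\delta_0)$.*

*Proof of (a).* Play a maximizer of $f$. Since $\delta\le p$,
$$(1-\delta)\max f+\delta\min f\ \ge\ (1-p)\max f+p\min f\ \ge\ M(p).$$
So (2) holds with $\eta=0$. □

The source paper's examples have $k=1$ and $\varepsilon=1$. However large their value gap is, it disappears when the decentralized team's mistake rate is divided by $m$.

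### 4.2 Several fallible agents

**Proposition 2.** *(a) In every game, $\mathbb E_{det}(\delta)\ge\mathbb E_{cor}(\varepsilon)$ for all $\delta\le \varepsilon/(2mk)$.*

*(b) If $\delta_0=26\varepsilon/(mk)\le1$, some game with $3k$ agents, $k$ of them fallible, and horizon $O(p^{-2k})$ separates $(\varepsilon,\delta_0)$.*

A maximizer of $f$ may now be surrounded by very bad joint actions. We therefore find the joint action by sampling.

*Proof of (a).* Let $x$ attain $M(p)$, and take expectations over $\mathbf a\sim x$. Write $g=f-M(p)=g_+-g_-$ in positive and negative parts. Then $\mathbb Eg_+=\mathbb Eg_-$. If both vanish, then $g\equiv0$, because $x$ has full support, and we are done.

Otherwise, put $\rho=\delta/(1-\delta)\le 2p/(3k)$ and
$$R(\mathbf a)=\sum_{\emptyset\ne S\subseteq[k]}\rho^{|S|}\sum_{\mathbf c\in[m]^S}g_-(\mathbf c,\mathbf a_{-S}).$$
Each $\mathbf c\in[m]^S$ has probability at least $p^{|S|}$ under $x$. Hence
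$$\mathbb ER\le\big((1+\rho/p)^k-1\big)\mathbb Eg_-\le(e^{2/3}-1)\mathbb Eg_+<\mathbb Eg_+ .$$
Some $\mathbf a$ therefore has $g_+(\mathbf a)>R(\mathbf a)\ge0$, so that $g(\mathbf a)>R(\mathbf a)$. If the team intends $\mathbf a$, then against any $\mathbf b$ the expectation of $g$ is
$$(1-\delta)^k\sum_{S\subseteq[k]}\rho^{|S|}g(\mathbf b_S,\mathbf a_{-S})\ge(1-\delta)^k\big(g(\mathbf a)-R(\mathbf a)\big)\ge0 .$$
So (2) holds with $\eta=0$. □

### 4.3 Bounded horizon

The example in Proposition 2 has an exponentially long horizon. In shorter games, independent randomization gives a better guarantee.

**Proposition 3.** *(a) Let $\alpha\in(0,1]$ and $L=\ln(20H/\alpha)$. In every game of horizon $H$,*
$$\mathbb E_{dec}(\delta)\ge\mathbb E_{cor}(\varepsilon)-\alpha\quad\text{for all}\quad\delta\le\frac1{320}\min\Big\{\frac pL,\ \sqrt{\frac p{kL}}\Big\}.$$

*(b) Let $H\ge1400$, and suppose that*
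$$\delta_0=\max\Big\{\frac4k,\ 8\sqrt{\frac p{k\ln H}}\Big\}\le1 .$$
*Then some game with $3k$ agents, $k$ of them fallible, and horizon $H$ separates $(\varepsilon,\delta_0)$.*

For $\alpha=0.01$ and $\ln H\le kp$, the two parts match up to absolute constants, at the rate $\sqrt{\varepsilon/(mk\ln H)}$.

The proof chooses a noise level at which reducing the noise cannot increase the best value quickly. This bounds nearby values from above, whereas robustness needs a bound from below. The following lemma converts one into the other. Its derivation is in Appendix A.1.

**Lemma 2.** *Let $\Lambda\ge1$, $0<t\le1$ and $B=\max\{\Lambda,\sqrt{k\Lambda}\}$. Let $G:\mathbb R^k\to\mathbb R$ be multiaffine with $G(0)=1$. Assume that*

1. *$G\le e^{\Lambda\theta}$ on $[-\theta,1]^k$ for every $\theta\in[0,t]$;*
2. *$|G|\le e^{\Lambda t}/10$ on $[-t,1]^k$.*

*Then $G(d,\dots,d)\ge0$ for $0\le d\le1/(40B)$.*

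*Proof of Proposition 3(a).* Fix $f$. Put $\eta=\alpha/H$, $\Lambda=4L/p$, and
$$g(t)=M(t)-M(p)+\eta\in[\eta,2]\qquad(0\le t\le p).$$
Choose $t\in[0,p/2]$ to maximize $g(t)e^{\Lambda t}$. Below $p/4$ this expression is less than $2e^L$. At $p/2$ it is at least $\eta e^{2L}=20e^L$. Thus $t\ge p/4$, and maximality gives
$$g(t-\theta)\le g(t)e^{\Lambda\theta}\qquad(0\le\theta\le t). \tag{3}$$

Let $x$ attain $M(t)$ in the form (1), and note that $1-mt\ge1/2$. Agent $i$ plays
$$x'_i=\frac{x_i-\delta e_{a_i}}{1-\delta},$$
which mixes $a_i$ with uniform exploration. Against $\mathbf b$, its executed action has law $x_i+\delta(e_{b_i}-e_{a_i})$.

Fix $\mathbf b$ and define
$$G(z)=\frac{f\big((x_i+(1-mt)z_i(e_{b_i}-e_{a_i}))_{i\le k}\big)-M(p)+\eta}{g(t)} .$$
Then $G$ is multiaffine and $G(0)=1$. For $z\in[-\theta,1]^k$ with $\theta\le t$, the arguments of $f$ are distributions with all entries at least $t-\theta$. So (3) gives assumption 1 of Lemma 2. Assumption 2 holds because
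$$|G|\le 2/\eta=e^L/10\le e^{\Lambda t}/10 .$$

Finally, $B\le4\max\{L/p,\sqrt{kL/p}\}$. Hence $d=\delta/(1-mt)\le2\delta\le1/(40B)$. The conclusion $G(d,\dots,d)\ge0$ is exactly (2), and Lemma 1 applies. □

Let $\delta^*$ be the supremum of those $\bar\delta\in[0,1]$ such that
$$\mathbb E_{dec}(\delta)\ge\mathbb E_{cor}(\varepsilon)-0.01\quad\text{for all }\delta\le\bar\delta$$
in every game with the given $m$, $k$ and $H$.

**Proposition 4.** *Fix $m$ and $\varepsilon$. Uniformly over $k\ge1$ and $H\ge22000$,*
$$\delta^*=\Theta\left(\frac1{\sqrt{k\min\{k,\ln H\}}}\right).$$
*If $\varepsilon<1/2$, this remains true when only games with $k=n$ are considered.*

*Proof.* For the lower bound, use Proposition 2(a) when $\ln H\ge k$. Otherwise use Proposition 3(a), where $L=\ln(2000H)\le2\ln H\le2\sqrt{k\ln H}$. For the upper bound, Proposition 3(b) gives $\delta^*\le\delta_0$, and this inequality is trivial if $\delta_0>1$. The upper bound for $k=n$ is derived in Appendix A.2. □

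**Comparison with existing works.** Basilico et al. (2016) and the source paper show that the value ratio can grow exponentially with the team size and the number of states. Propositions 1(a) and 2(a) depend on neither quantity. They also apply to every correlation mechanism, so they limit all improvements of the global-variable method in this model.

## 5 EXAMPLES

All three examples come from one construction.

**Lemma 3.** *Let $F:[0,1]^k\to[-1,1]$ be multiaffine with $F(p,\dots,p)\ge\eta>0$, and let $\delta_0\in(0,1]$. Suppose that every axis-parallel cube of side $\delta_0$ in $[0,1]^k$ contains a point where $F\le0$. Then for every $H\ge37/\eta^2$, some game with $3k$ agents, $k$ of them fallible, and horizon $H$ separates $(\varepsilon,\delta_0)$.*

*Proof.* Two groups of $k$ reliable agents announce keys $\kappa,\kappa'\in[m]^k$. Let $X_i$ indicate that fallible agent $i$ executes $\kappa_i$. Set
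$$Q=\begin{cases}F(X_1,\dots,X_k)&\kappa=\kappa',\\-1&\text{otherwise.}\end{cases}$$
At each step, the environment adds to a score a random $\pm1$ increment with mean $Q$. The state consists of the time and the score, which starts at zero. The team wins if the final score is at least $\eta H/2$.

*Correlated team.* At each step the team draws a fresh uniform key, and both groups announce it. At rate $\varepsilon'\le\varepsilon$, choose $q\in[0,1]$ with $(1-\varepsilon')q+\varepsilon'/m=p$. Each fallible agent independently intends $\kappa_i$ with probability $q$, and $\kappa_i+1\pmod m$ otherwise. For every $\mathbf b$, the $X_i$ are independent Bernoulli($p$) variables. Hence $\mathbb EQ\ge\eta$.

*Decentralized team.* At a given state the keys are independent, with laws $\mu$ and $\mu'$. Let $\kappa^*$ maximize $\mu(c)\mu'(c)$ over $c\in[m]^k$. By the AM–GM inequality,
$$\Pr(\kappa\ne\kappa')\ge\sum_{c\ne\kappa^*}\big(\mu(c)\mu'(\kappa^*)+\mu(\kappa^*)\mu'(c)\big)\ge2\Pr(\kappa=\kappa'\ne\kappa^*).$$
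So the outcomes outside the event $\kappa=\kappa'=\kappa^*$ together contribute at most zero to $\mathbb EQ$.

Let $q_i$ be the probability that agent $i$ intends $\kappa^*_i$. The adversary can make the probability that it executes $\kappa^*_i$ equal to either $(1-\delta)q_i$ or $(1-\delta)q_i+\delta$. These choices are the corners of a cube of side $\delta\ge\delta_0$. A multiaffine function attains its minimum over a cube at a corner, so some choice gives $F\le0$. The fallible agents' actions are independent of the keys, so this choice gives $\mathbb EQ\le0$.

By the Azuma–Hoeffding inequality, both the correlated team's losing probability and the decentralized team's winning probability are at most $e^{-\eta^2H/8}<0.01$. □

**Example for Proposition 1(b).** Take $F(y)=\delta_0-y$ and $\eta=\delta_0-p$. The right endpoint of any interval of length $\delta_0$ in $[0,1]$ has $F\le0$. □

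In the next two examples, $\mathrm i=\sqrt{-1}$. The *diagonal* of a cube is the segment along which all coordinates increase at unit speed for time $\delta_0$.

**Example for Proposition 2(b).** Write $u_j=y_j/(4p)$ and $\varphi=k\arctan(1/4)$. Take
$$F(y)=\frac{p^k}2\left[\operatorname{Re}\Big(e^{-\mathrm i\varphi}\prod_j(1+\mathrm iu_j)\Big)-\prod_j\frac{1+4u_j}2\right].$$
Every factor in both products has modulus at most $1/p$, so $|F|\le1$. Moreover,
$$F(p,\dots,p)=\tfrac12p^k\big((17/16)^{k/2}-1\big)\ge p^k/70 .$$

Put $v_j=1/(1+u_j^2)$. Weighted AM–GM gives
$$\frac{(1+4u_j)^2}{1+u_j^2}\ge v_j+16(1-v_j)\ge16^{1-v_j}.$$
If $F(y)>0$, the product of the left sides is less than $4^k$, and therefore $\sum_jv_j>k/2$.

Suppose that $F>0$ along a whole diagonal. The argument of $\prod_j(1+\mathrm iu_j)$ then increases at speed $\sum_jv_j/(4p)>k/(8p)$. In time $\delta_0=26p/k$ it increases by more than $\pi$. So the real part in $F$ vanishes somewhere, and $F<0$ at that point. This is a contradiction, and Lemma 3 applies. □

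**Example for Proposition 3(b).** Let $\omega=\min\{1,\sqrt{\ln H/(4kp)}\}$, so that $\delta_0=4/(k\omega)$. Take
$$F(y)=\operatorname{Re}\Big(e^{-\mathrm i\varphi}\prod_j(1-y_j+y_je^{\mathrm i\omega})\Big), \tag{4}$$
where $\varphi$ is the argument of the product at $(p,\dots,p)$. Then $|F|\le1$. Since $p\omega^2\le1/2$,
$$|1-p+pe^{\mathrm i\omega}|^2\ge1-p\omega^2\ge e^{-2p\omega^2}.$$
We may therefore take $\eta=e^{-kp\omega^2}\ge H^{-1/4}$, and then $\eta^2H\ge\sqrt{1400}>37$.

The argument of the $j$-th factor has derivative $\sin\omega/|1-y_j+y_je^{\mathrm i\omega}|^2\ge\sin\omega$ in $y_j$. Along a diagonal, the total argument thus increases by at least $4\sin(\omega)/\omega>\pi$. So $F$ has a zero on every diagonal, and Lemma 3 applies. □

**Randomly selected agent** The source paper also tests a setting in which at most one randomly selected agent errs in each step. Such mistakes are not independent. Two eligible agents already suffice to rule out any analogue of Proposition 2(a).

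**Proposition 5.** *Suppose that at each step one of two fallible agents is selected uniformly, unknown to the team, and is overridden with probability $\varepsilon$. For every $m\ge2$ and $\delta_0\in(0,1]$, some game with six agents has $\mathbb E_{cor}(\varepsilon)\ge0.99$ and $\mathbb E_{dec}(\varepsilon)\le0.01$ for all $\varepsilon\in[\delta_0,1]$.*

The derivation is in Appendix A.3.

## 6 Conclusion and Discussions

We measured the benefit of correlation by the mistake rate that it allows a team to absorb. With one fallible agent, the worst-case factor is exactly $m$. With $k$ independently fallible agents and fixed $m$ and $\varepsilon$, it grows from order $\sqrt k$ at bounded horizons to order $k$ at exponential horizons.

The results compare optimal policies in fully observed games. They do not show that a particular learning algorithm finds these policies. The examples bound independent Markov policies, so agents with private memory remain to be studied. The joint dependence on all parameters is also open in the window $kp\ll\ln H\ll k\ln(1/p)$, where our bounds match only up to factors depending on $p$.

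## REFERENCES

Anonymous. Robust multi-agent reinforcement learning driven by correlated equilibrium. Manuscript under double-blind review, n.d.

N. Basilico, A. Celli, G. De Nittis, and N. Gatti. Team-maxmin equilibrium: efficiency bounds and algorithms. arXiv:1611.06134, 2016.

L. Brice, T. A. Henzinger, and K. S. Thejaswini. Dicey games: shared sources of randomness in distributed systems. arXiv:2601.18303, 2026a.

L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, and K. S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094, 2026b.

A. Celli and N. Gatti. Computational results for extensive-form adversarial team games. arXiv:1711.06930, 2017.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society A*, 183, 1945.

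E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31, 1952.

A. Kumar, A. Levine, and S. Feizi. Policy smoothing for provably robust reinforcement learning. In *ICLR*, 2022.

J. Lin, K. Dzeparoska, S. Q. Zhang, A. Leon-Garcia, and N. Papernot. On the robustness of cooperative multi-agent reinforcement learning. arXiv:2003.03722, 2020.

R. J. Lipton. A new approach to information theory. In *STACS*, 1994.

L. J. Schulman and U. V. Vazirani. The duality gap for two-team zero-sum games. *Games and Economic Behavior*, 115, 2019.

L. Shani, Y. Efroni, and S. Mannor. Exploration conscious reinforcement learning revisited. In *ICML*, 2019.

C. Tessler, Y. Efroni, and S. Mannor. Action robust reinforcement learning and applications in continuous control. In *ICML*, 2019.

B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21, 1997.

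## A Appendix

### A.1 Derivation of Lemma 2

We express $G(0)$ and $G(d,\dots,d)$ as expectations of a stopped martingale. We choose the stopping rule so that it stops quickly and so that the second exit distribution is at most twice the first. This comparison is in the spirit of the boundary Harnack principle.

Averaging $G$ over permutations of its coordinates preserves the assumptions and the value $G(d,\dots,d)$. We may therefore assume that $G$ is symmetric.

**The martingale.** Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$. Under $\mathbb P_d$, an independent random set $J$ contains each index independently with probability $d$. Under $\mathbb P_0$, it is empty. For $0\le u<1$, set
$$Z_i(u)=\begin{cases}1&i\in J\text{ or }U_i\le u,\\-u/(1-u)&\text{otherwise.}\end{cases}$$
If $Z_i(u)\ne1$, its conditional mean at a later time $u'$ is
$$\frac{u'-u}{1-u}-\frac{1-u'}{1-u}\cdot\frac{u'}{1-u'}=-\frac u{1-u}.$$
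Thus the $Z_i$ are independent martingales. Since $G$ is multiaffine, $G(Z(u))$ is a martingale. Its mean is $G(d,\dots,d)$ under $\mathbb P_d$ and $1$ under $\mathbb P_0$.

For $u\le t/2$ we have $u/(1-u)\le2u\le t$, so
$$G(Z(u))\le e^{2\Lambda u},\qquad|G(Z(u))|\le e^{\Lambda t}/10. \tag{5}$$

**The stopping rule.** Put
$$\lambda=\min\{1,\sqrt{\Lambda/k}\},\qquad w=\frac1{5\lambda},\qquad c=(1+\lambda)(k+w)+2B .$$
Then $\lambda B=\Lambda$, $\lambda k\le B$, and $w=B/(5\Lambda)\le B/5$. It follows that $c-k\le3.4B$ and $c/w=5\lambda c\le22B$. Hence
$$(1+1/w)c-k\le26B. \tag{6}$$

Let $N(u)$ count the coordinates of $Z(u)$ that equal 1. Define checkpoints $u_j=(j+w)/c<1$ for $j=0,\dots,k$. Let $\tau$ be the first checkpoint $u_j$ with $N(u_j)\le j$. It exists because $N\le k$. Since $N$ is nonnegative and nondecreasing, $\tau=u_j$ implies $N(\tau)=j=c\tau-w$.

**Stopping is quick.** Under $\mathbb P_0$, the counting process $N$ has intensity $(k-N(u))/(1-u)$. For $u<\tau$, let $j$ be the least index with $u<u_j$. Then $N(u)\ge j$. Since $c-w>k$, the intensity is at most
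$$\frac{c(k-j)}{c-w-j}\le\frac{ck}{c-w}\le k+w .$$
Consequently $\exp\big(\lambda N(u)-(e^\lambda-1)(k+w)u\big)$, stopped at $\tau$, is a bounded supermartingale.

As $e^\lambda-1\le\lambda+\lambda^2$, we have $\lambda c-(e^\lambda-1)(k+w)\ge2\Lambda$. Substituting $N(\tau)=c\tau-w$ and then using Markov's inequality gives
$$\mathbb E_0e^{2\Lambda\tau}\le e^{\lambda w}=e^{1/5}<\tfrac54,\qquad\mathbb P_0(\tau>t/2)\le\tfrac54e^{-\Lambda t}. \tag{7}$$

**Comparing the exit distributions.** We use the ballot formula of Daniels (1945). For $r$ independent uniform points in $[0,T]$ with $T\ge r$, the order statistics satisfy
$$\Pr\big(V_{(i)}\ge i\text{ for all }i\le r\big)=1-r/T. \tag{8}$$
For completeness, (8) follows by induction on $r$. Conditioning on the largest point gives
$$\int_r^T\Big(1-\frac{r-1}v\Big)\frac{rv^{r-1}}{T^r}\,dv=1-\frac rT .$$

Let $h_\ell(j)$ be the probability that $\tau=u_j$ when the process starts with $|J|=\ell$. It is zero for $j<\ell$. For $j\ge\ell$, condition on $N(u_j)=j$. For the $j-\ell$ jumps after time zero, the numbers $V=c(u_j-U)$ are independent and uniform on $[0,j+w]$.

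The process has not stopped earlier exactly when, for each $i=1,\dots,j$, at most $i-1$ of these numbers are less than $i$. This is the event in (8), and its probability is $(w+\ell)/(w+j)$. Therefore
$$h_\ell(j)=\frac{w+\ell}{w+j}\binom{k-\ell}{j-\ell}u_j^{\,j-\ell}(1-u_j)^{k-j}.$$
Since $\binom{k-\ell}{j-\ell}/\binom kj\le(j/k)^\ell$ and $j/u_j\le c$,
$$\frac{h_\ell(j)}{h_0(j)}\le\Big(1+\frac\ell w\Big)\Big(\frac ck\Big)^\ell\le\gamma^\ell,\qquad\text{where }\gamma=\Big(1+\frac1w\Big)\frac ck .$$
Now average over $\ell\sim\mathrm{Bin}(k,d)$. By (6), $\mathbb E\gamma^\ell\le e^{dk(\gamma-1)}\le e^{26/40}<2$. Thus
$$\mathbb P_d(\tau=u_j)\le2\,\mathbb P_0(\tau=u_j)\quad\text{for every }j. \tag{9}$$

**Conclusion.** Let $Y=G(Z(\min\{\tau,t/2\}))$. Optional stopping gives
$$2-G(d,\dots,d)=2\mathbb E_0Y-\mathbb E_dY .$$
We split the right side according to whether $\tau\le t/2$.

On the event $\tau=u_j\le t/2$, symmetry makes $Y$ a constant, the same under both laws. By (5) this constant is at most $e^{2\Lambda u_j}$. By (9) its coefficient $2\mathbb P_0(\tau=u_j)-\mathbb P_d(\tau=u_j)$ is nonnegative. We may therefore bound each constant and extend the sum to all $j$. By (7), these events contribute at most
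$$2\mathbb E_0e^{2\Lambda\tau}-\mathbb E_de^{2\Lambda\tau}\le\tfrac52-1=\tfrac32 .$$

By (5), (7) and (9), the event $\tau>t/2$ contributes at most
$$\frac{e^{\Lambda t}}{10}\cdot4\,\mathbb P_0(\tau>t/2)\le\tfrac12 .$$
Hence $2-G(d,\dots,d)\le2$, as required. □

### A.2 Derivation of Proposition 4 when all agents are fallible

Fix $m$ and $\varepsilon<1/2$. We protect the keys of Lemma 3 with a code. In this subsection all $n$ agents are fallible, and $k$ denotes the number of arguments of $F$.

Let $k=\lfloor n/C\rfloor$ and $N=\lfloor(n-k)/2\rfloor$. Choose the constant $C=C(m,\varepsilon)$ large enough that, for all $n\ge C$,
$$e^{N/8}\ge m^k,\qquad 2m^ke^{-(1/2-\varepsilon)^2N/2}\le e^{-k}/4. \tag{10}$$
The cases $n<C$ only affect the constant in the bound.

At most $2^Ne^{-N/8}$ binary words lie within distance $N/4$ of a given word. The greedy construction (Gilbert, 1952) therefore gives $m^k$ words in $\{1,2\}^N$ at pairwise distance at least $N/4$. Identify these words with the keys.

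Replace each key group by $N$ agents. A group's key is the codeword nearest in Hamming distance to its executed actions, with a fixed rule for ties. Any leftover agent is ignored. Use the function $F$ from (4), for which $\eta=e^{-kp\omega^2}\ge\max\{H^{-1/4},e^{-k}\}$.

The correlated team has both groups intend the codeword of a fresh uniform key. Another codeword can be at least as close only if at least half of the positions where the two differ are overridden. By Hoeffding's inequality, a union bound and (10), some group decodes incorrectly with probability at most $\eta/4$. A decoding error changes $Q$ by at most 2, so $\mathbb EQ\ge\eta/2$.

Against a decentralized team, let the adversary choose action 1 for every agent in the key groups. The two decoded keys are then independent of each other and of the other agents' actions. The argument of Lemma 3 gives $\mathbb EQ\le0$ whenever $\delta\ge4/(k\omega)$.

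Set the winning threshold to $\eta H/4$. Since $(\eta/2)^2H\ge\sqrt H/4\ge37$, the two winning probabilities are again at least $0.99$ and at most $0.01$. As $k=\Theta(n)$,
$$\delta^*\le\frac4{k\omega}=O\left(\frac1{\sqrt{n\min\{n,\ln H\}}}\right).\qquad\square$$

### A.3 Derivation of Proposition 5

Let $\beta=\delta_0/(8m)$ and
$$F_0(y)=\beta(y_1+y_2)-(1+2\beta)y_1y_2 .$$
Use the game of Lemma 3 with $k=2$, $F=(F_0-4\beta^2)/2$ and $\eta=2\beta^2$. Note that $|F|\le1$.

The correlated team draws a uniform key, and each fallible agent intends an action other than its key. At most one $X_i$ equals 1, and this happens with probability $\varepsilon/m$. Hence $\mathbb EF_0=\beta\varepsilon/m\ge8\beta^2$, and $\mathbb EQ\ge\eta$.

For a decentralized team, define $\kappa^*$ and $q_i$ as in Lemma 3, and put $\sigma=q_1+q_2$. It suffices to force $\mathbb EF_0\le4\beta^2$ when the key is $\kappa^*$.

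- If $\sigma\le4\beta$, the adversary chooses $b_i\ne\kappa^*_i$ for both agents. Then $\mathbb EF_0\le\beta\sigma\le4\beta^2$.
- If $\sigma>4\beta$, it chooses $\mathbf b=\kappa^*$. Since $F_0(1,q)\le\beta-q$ and $\beta\le\varepsilon/4$,
$$\mathbb EF_0\le(1-\varepsilon)\beta\sigma+\varepsilon(\beta-\sigma/2)\le\varepsilon\sigma/4+\varepsilon\sigma/4-\varepsilon\sigma/2=0 .$$

Thus the adversary can force $\mathbb EQ\le0$ at every state. Taking $H\ge37/\eta^2$ and applying the Azuma–Hoeffding inequality completes the proof. □
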